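# Quasi-KL divergence and its rivals: an entropic sundial

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational approximation confined to an affine subspace has infinite Kullback–Leibler divergence from a posterior with a density. The usual remedy is to add noise or discretise, subtract a diverging constant, and take a limit. Isotropic Gaussian noise leads to the Quasi-KL (QKL) divergence. We ask which objectives can be obtained in this way, and show that they are exactly QKL plus an arbitrary Baire class one function of the orientation of the subspace. This holds even for asymptotically Gaussian noise, and for randomly shifted lattice discretisations with congruent cells. The reason is an entropic analogue of Falconer's digital sundial: the entropies of all projections of a random vector can be prescribed simultaneously, to any uniform accuracy and up to one constant per dimension. We also determine the size of the effect. For noise within $J$ nats of an isotropic Gaussian, the largest possible mean orientation penalty is $\log(1+J)$, up to an additive constant depending only on the dimension.

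## 1. Introduction

Kingma et al. (2015) and Gal & Ghahramani (2016) interpreted dropout as variational inference. Some of the resulting approximate posteriors are singular. For instance, multiplying a row of weights by one Gaussian variable confines the row to a line, and the Kullback–Leibler (KL) divergence is then infinite.

Hron et al. (2018) studied two repairs, convolution with small noise and discretisation on a fine grid. For countably supported approximations, they proved that both lead to the same objective, the Quasi-KL (QKL) divergence. For approximations on a subspace, they obtained QKL from isotropic Gaussian noise. They also remarked that the constant to be subtracted for a grid, should one exist, depends on how the subspace is oriented.

The orientation is itself being optimised, so such a dependence changes the objective. This raises the question of *how much an objective is constrained by being a limit of genuine KL divergences*. Our contributions are:

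(a) a characterisation of all the limiting objectives;

(b) a theorem on random vectors with prescribed projection entropies, on which (a) rests;

(c) a sharp bound on the departure from QKL in terms of the non-Gaussianity of the noise.

Section 3 reduces both repairs to the entropy of the noise in the directions normal to the subspace. Section 4 shows that this entropy can depend on the subspace in an essentially arbitrary way, which gives (a) and (b). Section 5 establishes (c).

## 2. Background

Fix $D\ge2$. For $1\le m\le D-1$, let $G_m$ be the set of $m$-dimensional linear subspaces of $\mathbb R^D$, with its rotation invariant probability measure $\sigma_m$. Write $\Pi_V$ for orthogonal projection onto $V$. The union $G=\bigcup_m G_m$ is compact under the metric $\|\Pi_V-\Pi_{V'}\|$. We use $h$ for differential entropy, $H$ for discrete entropy, and $H_2$ for the binary entropy function, all in nats.

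Call a pair of distributions $(Q,P)$ *regular* if:

1) $Q$ is concentrated on an affine subspace $S$ of dimension $K\in\{1,\dots,D-1\}$, has finite second moment, and has a density $q$ on $S$ with $\log q\in L^1(Q)$;

2) $P$ has a continuous density $p$ on $\mathbb R^D$ with $|\log p(x)|\le C(1+|x|^2)$ for some $C$.

We write $S^\perp\in G_{D-K}$ for the normal space of $S$. The objective of Hron et al. (2018) is
$$\mathrm{QKL}(Q\|P)=\mathbb E_Q\log\frac qp .$$

A *noise* is a random vector in $\mathbb R^D$ whose density is at most $Ce^{-c|x|}$ for some $C,c>0$. We consider two kinds of *scheme*.

A *convolution scheme* is a sequence of noises $X_n$ with $\mathbb E|X_n|^2\to0$. It defines
$$\mathrm{KL}^{(n)}(Q\|P)=\mathrm{KL}(Q\star\mathrm{Law}(X_n)\,\|\,P).$$

A *discretisation scheme* is a sequence of lattices $\Lambda_n$ and bounded Borel *tiles* $\Omega_n$, such that the $\Lambda_n$-translates of $\Omega_n$ partition $\mathbb R^D$ and $\operatorname{diam}\Omega_n\to0$. The partitions need not be nested. With $u$ uniform on $\mathbb R^D/\Lambda_n$, it defines
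$$\mathrm{KL}^{(n)}(Q\|P)=\mathbb E_u\sum_{a\in\Lambda_n}Q(u+a+\Omega_n)\log\frac{Q(u+a+\Omega_n)}{P(u+a+\Omega_n)} .$$
In this case, $X_n$ denotes a uniform point of $-\Omega_n$. Section 3.1 explains the need for the random shift $u$.

A real-valued objective $F$ is a *limit* of a scheme if there are numbers $s_K^{(n)}$, depending only on $n$ and $K$, such that
$$\mathrm{KL}^{(n)}(Q\|P)-s_K^{(n)}\to F(Q,P)\quad\text{for every regular pair.}$$
Subtracting $s_K^{(n)}$ has no effect on optimisation over approximations of a given dimension.

## 3. Orientation of the approximating distribution

Define the *entropy profile* of a noise $X$ by
$$h_X(V):=h(\Pi_VX),\qquad V\in G,$$
where the entropy is relative to Lebesgue measure on $V$. The profile is the only feature of a scheme that survives in the limit.

**Proposition 1.** *The profile of every noise is continuous. For any scheme of either kind and any regular pair,*
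$$\mathrm{KL}^{(n)}(Q\|P)+h_{X_n}(S^\perp)\to\mathrm{QKL}(Q\|P).$$

Proofs are collected in the appendix. This one combines two ideas from source coding: a random shift turns quantisation into additive noise (Zamir & Feder, 1992), and entropy is continuous under small independent perturbations (Linder & Zamir, 1994).

Rotation invariant noise has a constant profile on each $G_m$, and so leads to QKL. Other noises add an *orientation penalty*.

### 3.1. The cubic grid

**Proposition 2.** *(i) For the unshifted grid of squares of side $2^{-n}$ in $\mathbb R^2$, there are regular pairs $(Q,P)$ and $(Q',P)$, with $Q$ and $Q'$ on parallel lines, such that subtracting a common sequence cannot make both discretised divergences converge.*

*(ii) Randomly shifted cubic grids in $\mathbb R^D$ have a limit $F$. If $S$ is a line with unit direction $\theta$, then with a suitable choice of $s_1^{(n)}$,*
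$$0\le F(Q,P)-\mathrm{QKL}(Q\|P)+\log\|\theta\|_1\le\log2 .$$

For row-wise Gaussian dropout, the ordinary grid thus favours dense rows over sparse ones by up to about $\frac12\log D$ nats.

## 4. Prescribed entropy profiles

One might expect the profile to be strongly constrained, since all the projections come from one distribution. Our main result shows that, up to constants and uniform approximation, continuity is the only constraint. Call a noise *smooth* if its density is even, infinitely differentiable, and compactly supported.

**Theorem 3.** *For every continuous $\psi\colon G\to\mathbb R$ and $\varepsilon>0$, there are a smooth noise $X$ and constants $c_1,\dots,c_{D-1}$ such that*
$$|h_X(V)-\psi(V)-c_{\dim V}|\le\varepsilon\qquad\text{for all }V\in G .$$

If only one dimension is of interest, its constant can be removed by rescaling $X$.

The closest earlier result is the prescribed projection theorem of Davies (1952) and Falconer (1986), known as the digital sundial. It produces a set whose projections agree with given sets, up to null sets, for almost every subspace of a fixed dimension. Chang et al. (2023; 2026) extend it to nonlinear projections. These results concern supports, and a support bounds entropy only from above. We need bounds on both sides. We also need them at every subspace, because an optimiser could select an exceptional one.

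The construction is a random series of Venetian blind type, modelled on the Kakeya constructions of Sawyer (1987) and Keich (1999). Its $n$ binary digits are laid along a slowly turning $m$-plane. An $m$-dimensional projection which sees one of these planes edge-on loses at least about $\log n$ nats, whereas any other loses a bounded amount. The energy method (Kaufman, 1968; Mattila, 1995) shows that the loss is typically not much greater than $\log n$, and that profiles in the other dimensions stay nearly flat. Divided by $\log n$, the profile therefore approaches the indicator of a small open set. We then mix rotated copies at well separated scales.

Applying Theorem 3 to large multiples of a function $\psi$ with $\int\psi\,d\nu>0$ rules out a whole class of entropy inequalities.

**Corollary 4.** *If $\nu$ is a non-zero finite signed Borel measure on $G$ with $\nu(G_m)=0$ for all $m$, then $\int h_X\,d\nu$ is unbounded above over smooth noises $X$.*

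### 4.1. Implications for singular variational objectives

A real function is of *Baire class one* if it is a pointwise limit of continuous functions.

**Theorem 5.** *For an objective $F$ on regular pairs, the following are equivalent:*

*(i) $F$ is a limit of a convolution scheme;*

*(ii) $F$ is a limit of a discretisation scheme;*

*(iii) $F(Q,P)=\mathrm{QKL}(Q\|P)+\varphi(S^\perp)$ for some $\varphi\colon G\to\mathbb R$ of Baire class one.*

*In (i), the noise can be taken to be $\tau_n\widetilde X_n$ for any $\tau_n\downarrow0$, where $\widetilde X_n$ has an even, infinitely differentiable density and identity covariance, and converges to $\mathcal N(0,I)$ in total variation.*

As an example, let the columns of a matrix $A$ be a basis for the directions of $S$. The number of non-zero rows of $A$ is
$$\lim_{n\to\infty}\sum_{i=1}^D\min\{1,\,n\operatorname{dist}(e_i,S^\perp)\},$$
which is of Baire class one. Hron et al. (2018) showed that QKL yields Principal Component Analysis for Gaussian $P$ and $Q$. The same objective with any multiple of this sparsity penalty added is also a limit of KL divergences under asymptotically Gaussian noise.

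A limiting argument thus determines how approximations on parallel subspaces are compared. It says almost nothing about the choice of orientation, which needs a separate assumption such as rotation invariance of the noise. Countably supported approximations, including Bernoulli dropout, have no orientation and are not affected.

## 5. Size of the orientation penalty

Now fix one noise $X$ and shrink it. By Proposition 1, the scheme $\tau_nX$ has the limit $\mathrm{QKL}(Q\|P)+\Gamma_X(S^\perp)$, where
$$\Gamma_X(V):=\max_{G_m}h_X-h_X(V)\ge0,\qquad V\in G_m .$$
We measure the distance of $X$ from isotropic Gaussian noise by
$$J(X):=\mathrm{KL}\big(\mathrm{Law}(X)\,\|\,\mathcal N(\mathbb EX,vI)\big),\qquad v=\tfrac1D\,\mathbb E|X-\mathbb EX|^2 .$$
For identity covariance, data processing gives $\Gamma_X\le J(X)$. Equality holds at some $V$ if the coordinates are independent and all but one are Gaussian. For most orientations, however, the penalty is exponentially smaller.

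**Theorem 6.** *There is a constant $C$, depending only on $D$, such that for every $m$ and every noise $X$,*
$$\int e^{\Gamma_X}\,d\sigma_m\le C\,(1+J(X)).\tag{1}$$
*Conversely, for every $m$ and $J\ge0$ there is a noise $X$ with $J(X)\le J$ and*
$$\int\Gamma_X\,d\sigma_m\ge\log(1+J)-C.\tag{2}$$

By Jensen's inequality, the largest mean penalty is therefore $\log(1+J)+O_D(1)$. By Markov's inequality, at most a fraction $C(1+J)e^{-t}$ of orientations are penalised by more than $t$. A mean penalty of $M$ nats requires noise whose divergence from Gaussian is exponential in $M$.

Theorem 6 is an entropic counterpart of the sharp logarithmic law for planar Kakeya sets (Córdoba, 1977; Keich, 1999). Comparing every projection with one potential goes back to Falconer & Howroyd (1997), who did so at the level of packing dimension. Orponen (2015, Proposition 3.8) bounded the mean entropy of projections of planar measures under a linear growth condition. Equation (1) needs no growth condition, holds in all dimensions, and compares with the best projection to within an additive constant of the optimal bound.

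Noise is usually drawn independently for each weight. In that case, the equality condition in the entropy power inequality shows that the Gaussian assumption of Hron et al. (2018) is necessary.

**Proposition 7.** *If a noise $X$ has independent coordinates and $\Gamma_X=0$ on some $G_m$, then $X$ is Gaussian with covariance proportional to $I$.*

## 6. Conclusion

We have identified all the objectives that convolution and shifted lattice discretisation produce for approximations on subspaces. They differ from QKL by an orientation penalty which can be any function of Baire class one. For a fixed noise, the typical penalty is at most logarithmic in its non-Gaussianity, and this rate is attained.

Theorem 3 is an approximation result, and we do not know which functions are exactly the profile of a single noise. The tiles in Theorem 5 are not required to be connected, and it remains open which penalties arise from convex ones.

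# Appendix

## A. Proofs for Section 3

*Standard facts used in all three appendices.* Let $X$ be a noise with density $f$, and let $V\in G_m$. Then $\Pi_VX$ has density $f_V(y)=\int_{V^\perp}f(y+z)\,dz$. For $\tau>0$, $R\in O(D)$ and $b\in\mathbb R^D$,
$$h_{\tau RX+b}(V)=h_X(R^{-1}V)+m\log\tau.\tag{3}$$
For a discrete random variable $L$ with $H(L)<\infty$,
$$h_X(V)=\sum_l\mathbb P(L=l)\,h_{X|L=l}(V)+I(L;\Pi_VX),\qquad 0\le I(L;\Pi_VX)\le H(L).\tag{4}$$
Jensen's inequality gives
$$-\log\mathbb Ef_V(\Pi_VX)\le h_X(V)\le\log\operatorname{vol}_m\{f_V>0\}.\tag{5}$$
Finally, $f_V(\Pi_Vx)=\int_{V^\perp}f(x+z)\,dz$. Using polar coordinates in $V^\perp$ and averaging over $V$,
$$\int f_V(\Pi_Vx)\,\sigma_m(dV)=c_{D,m}\int\frac{f(y)}{|x-y|^m}\,dy.\tag{6}$$

*Proof of Proposition 1.* If $V_k\to V$, choose rotations $R_k\to I$ with $R_kV=V_k$. The densities $f\circ R_k$ converge to $f$ in $L^1$, and hence so do their marginals on $V$. These marginals share a bound $Ce^{-c|y|}$. Since $|t\log t|\le C\sqrt t$ on bounded intervals, dominated convergence along almost everywhere convergent subsequences gives $h_X(V_k)\to h_X(V)$.

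For the limit, let $Z\sim Q$ be independent of $X_n$. For a convolution scheme, with $p_n=p$,
$$\mathrm{KL}^{(n)}(Q\|P)=-h(Z+X_n)-\mathbb E\log p_n(Z+X_n).\tag{7}$$
Here $\mathbb E\log p(Z+X_n)\to\mathbb E\log p(Z)$, because $Z+X_n\to Z$ in $L^2$ and $\log p$ is continuous with at most quadratic growth.

For a discretisation scheme, translate the tile so that $0\in\Omega_n$. This changes neither $\mathrm{KL}^{(n)}$ nor the profile. Combining the sum over $a$ with the average over $u$,
$$\mathrm{KL}^{(n)}(Q\|P)=\int\frac{Q(y+\Omega_n)}{\operatorname{vol}\Omega_n}\log\frac{Q(y+\Omega_n)}{P(y+\Omega_n)}\,dy .$$
The first factor is the density of $Z+X_n$. So Equation (7) holds with $p_n(y)=P(y+\Omega_n)/\operatorname{vol}\Omega_n$. The value $\log p_n(Z+X_n)$ lies between the extremes of $\log p$ on the ball of radius $2\operatorname{diam}\Omega_n$ about $Z$. Its expectation tends to $\mathbb E\log p(Z)$ by dominated convergence.

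It remains to treat the entropy in Equation (7). Put $V=S^\perp$, $Z'=\Pi_{V^\perp}Z$ and $X_n'=\Pi_{V^\perp}X_n$. As $\Pi_VZ$ is constant, the chain rule gives
$$h(Z+X_n)-h_{X_n}(V)=h(Z'+X_n'\mid\Pi_VX_n).$$
Conditioning reduces entropy, so
$$h(Z')=h(Z'+X_n'\mid X_n)\le h(Z'+X_n'\mid\Pi_VX_n)\le h(Z'+X_n').$$
The variables $Z'+X_n'$ converge to $Z'$ in law and in second moment. Weak lower semicontinuity of the KL divergence from a fixed Gaussian therefore gives $\limsup h(Z'+X_n')\le h(Z')$. Since $h(Z')=-\mathbb E_Q\log q$, the claim follows. □

*Proof of Proposition 2.* (i) Let $P$ be standard Gaussian. Let $Q_b$ be the law of $(t,t+b)$, where $t$ has a continuous, compactly supported density. Write $\beta_n$ for the fractional part of $2^nb$. The grid cuts the $t$-axis into intervals of alternating lengths $(1-\beta_n)2^{-n}$ and $\beta_n2^{-n}$.

By uniform continuity, the discretised $Q_b$ has entropy $h(t)+n\log2+H_2(\beta_n)+o(1)$. Its cross-entropy with the discretised $P$ is $2n\log2-\mathbb E_{Q_b}\log p+o(1)$. The divergence is thus $n\log2-H_2(\beta_n)$ plus a convergent sequence. For $b=0$ we have $H_2(\beta_n)=0$. For $b=1/7$ it cycles through the distinct values $H_2(1/7)$, $H_2(2/7)$, $H_2(4/7)$.

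(ii) By Proposition 1 and Equation (3), we may take $F=\mathrm{QKL}-h_U(S^\perp)$, with $U$ uniform on the unit cube. Let $\ell$ be the length of the chord of the cube through $U$ in direction $\theta$. Then $h_U(\theta^\perp)=-\mathbb E\log\ell$. Now $\mathbb E\ell^{-1}$ is the volume of the projected cube, which is $\|\theta\|_1$. Also
$$\mathbb E\ell=\int_{\mathbb R}\prod_i(1-|t\theta_i|)_+\,dt\le\int_{\mathbb R}e^{-|t|\|\theta\|_1}dt=\frac2{\|\theta\|_1}.$$
Jensen's inequality gives $\log\|\theta\|_1-\log2\le h_U(\theta^\perp)\le\log\|\theta\|_1$. □

## B. Proofs for Section 4

Fix a rotation invariant smooth noise $W$ supported in the open unit ball. For a given $m$, put $V_0=\mathbb R^m\times\{0\}^{D-m}$. For $T\in\mathbb R^{(D-m)\times m}$, let $A(T)\colon\mathbb R^m\to\mathbb R^D$ be the map $z\mapsto(z,Tz)$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm1\}^m$, and independent of $W$. The *blind* with slopes $T_1,\dots,T_n$ is the smooth noise
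$$X=\sum_{j=1}^n2^{-j}A(T_j)\xi_j+2^{-n}W.\tag{8}$$
Its law is an equal mixture of $2^{nm}$ translates of the law of $2^{-n}W$. The projections of their centres onto $V_0$ form a grid of spacing $2^{1-n}$. The components therefore have disjoint supports, and so do their projections onto $V_0$.

For a Lipschitz path $T\colon[0,1]\to\mathbb R^{(D-m)\times m}$, define
$$B=\{V\in G_m:\ \Pi_VA(T(s))\colon\mathbb R^m\to V\text{ is invertible for all }s\in[0,1]\}.\tag{9}$$
This set is open by compactness of $[0,1]$, and it contains $V_0$. Hence $\sigma_m(B)>0$.

*Proof of Theorem 3.* Let $\mathcal C$ be the set of continuous $\psi$ for which the conclusion holds for every $\varepsilon>0$. It is closed under uniform limits, rotations, and addition of functions of $\dim V$. It contains $0$, as the noise $W$ shows, and it is convex by Lemma 8.

Every $\psi$ is the average of the $D-1$ functions $(D-1)\psi\mathbb 1_{G_m}$. We may therefore assume that $\psi$ vanishes outside one $G_m$. After adding a constant on $G_m$, we may also assume that it is positive there.

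Let $\bar\psi=\int\psi\,d\sigma_m$, let $dR$ be the Haar probability measure on $O(D)$, and define
$$\mathcal Ag(V)=\frac1{\bar\psi}\int\psi(RV_0)\,g(R^{-1}V)\,dR .$$
For continuous $g$, this is a uniform limit of convex combinations of rotations of $g$. So $\mathcal A$ maps $\mathcal C$ into itself. For each $V\in G_k$ the subspace $R^{-1}V$ has law $\sigma_k$, and thus
$$\sup_{G_k}|\mathcal Ag|\le\frac{\max\psi}{\bar\psi}\,\|g\|_{L^1(\sigma_k)}.\tag{10}$$

Fix $\eta>0$. Take the path from Lemma 9 and the corresponding functions $g_n$ from Lemma 11. Put $t=\bar\psi/\sigma_m(B)$. Both $0$ and $(\log n)g_n$ belong to $\mathcal C$, so $t\mathcal Ag_n\in\mathcal C$ once $\log n\ge t$. By Lemma 11 and Equation (10), these functions converge uniformly to $t\mathcal A\mathbb 1_B$, which therefore lies in $\mathcal C$.

The function $t\mathcal A\mathbb 1_B$ vanishes outside $G_m$. At $V\in G_m$, it is the mean of $\psi(RV_0)$ over those $R$ with $R^{-1}V\in B$. For each such $R$, the distance from $RV_0$ to $V$ is less than $\eta$. Hence $t\mathcal A\mathbb 1_B\to\psi$ uniformly as $\eta\to0$, and $\psi\in\mathcal C$. □

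*Proof of Theorem 5.* Assume (i) or (ii). Every $V\in G$ is the normal space of some regular pair. By Proposition 1, the continuous functions $-h_{X_n}(V)-s^{(n)}_{D-\dim V}$ converge at every $V$, and their limit $\varphi$ satisfies (iii).

Now assume (iii), with $\varphi$ the pointwise limit of continuous functions $\psi_n$. By Proposition 1, it suffices to find a scheme for which $h_{X_n}+\psi_n$ is uniformly within $o(1)$ of a function of $n$ and $\dim V$. By Equation (3), rescaling $X_n$ preserves this property.

For (ii), apply Theorem 3 to $-\psi_n$ and then apply Lemma 12, both with $\varepsilon=1/n$. Rescale the tile and its lattice so that the tile has diameter at most $1/n$.

For (i), apply Theorem 3 to $-n\psi_n$ with $\varepsilon=1$, and rescale the resulting noise $Y_n$ into the unit ball. For $n\ge2$, let $\widetilde X_n$ equal $Y_n$ with probability $1/n$. Otherwise draw it from $\mathcal N(0,\Sigma_n)$, where
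$$\Sigma_n=\frac{I-\operatorname{Cov}(Y_n)/n}{1-1/n}\to I .$$
Then $\widetilde X_n$ has all the properties in the statement. By Equation (4), its profile is within $H_2(1/n)$ of
$$\tfrac1n\,h_{Y_n}+(1-\tfrac1n)\,h_{\mathcal N(0,\Sigma_n)} .$$
Up to a function of $n$ and $\dim V$, the first term is within $1/n$ of $-\psi_n$. The second converges uniformly to $\frac12\dim V\log(2\pi e)$. □

### Auxiliary lemmas

**Lemma 8.** *The set $\mathcal C$ is convex.*

*Proof.* Let $X_0,X_1$ be smooth noises supported in the ball of radius $r$ about the origin, and let $L$ be an independent Bernoulli$(w)$ variable. Let $X$ equal $X_0$ if $L=0$ and $\lambda X_1$ if $L=1$. This is a smooth noise.

Guess that $L=1$ exactly when $|\Pi_VX|\le\lambda r$. The marginal densities of $X_0$ are uniformly bounded, so the probability of error tends to zero as $\lambda\downarrow0$, uniformly in $V$. By Fano's inequality, $I(L;\Pi_VX)\to H_2(w)$ uniformly. Equations (3) and (4) then give, uniformly in $V$,
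$$h_X(V)=(1-w)h_{X_0}(V)+wh_{X_1}(V)+w\dim V\log\lambda+H_2(w)+o(1).\qquad\square$$

**Lemma 9.** *For every $\eta>0$, there is a Lipschitz path for which every member of $B$ is at distance less than $\eta$ from $V_0$.*

*Proof.* Let $V\in G_m$ with $V\ne V_0$. Let the rows of $(M\ N)$ be a basis of $V$, where $M$ is $m\times m$. Then $N\ne0$, and $\Pi_VA(T)$ is singular exactly when $d(T):=\det(M+NT)$ vanishes.

The polynomial $d$ is not identically zero. Indeed, $V^\perp$ and $V_0^\perp$ have a common complement, and this complement is the range of some $A(T)$. The polynomial also has a zero. Choose $a$ with $b:=N^\top a\ne0$; then $T=-ba^\top M/|b|^2$ satisfies $a^\top(M+NT)=0$.

Thus $d$ is not constant. It is affine in each entry of $T$, since changing one entry is a rank one update of $M+NT$. It is therefore a non-constant affine function along some coordinate line, and so takes opposite signs at two matrices $T^+$ and $T^-$. Bases can be chosen continuously near $V$, so the signs at $T^\pm$ remain opposite on a neighbourhood of $V$.

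Finitely many such neighbourhoods cover the compact set of $V\in G_m$ at distance at least $\eta$ from $V_0$. Take a polygonal path through all the corresponding matrices $T^\pm$. By the intermediate value theorem, none of these $V$ lies in $B$. □

**Lemma 10.** *Let $X$ be the blind in Equation (8). Suppose that $V\in G_m$ and that $\Pi_VA(T_*)$ is singular. For $0\le j\le n$, put*
$$\rho=2^{j-n}+\sqrt m\sum_{i=j+1}^n2^{j-i}\|T_i-T_*\| .$$
*Then*
$$h_X(V)\le\log(2\rho)+(m-1)\log\big(2\sqrt m\,\|A(T_*)\|+2\rho\big).$$

*Proof.* The first $j$ terms of Equation (8) take at most $2^{jm}$ values. The remainder is $2^{-j}(A(T_*)z+e)$, where $z=\sum_{i=j+1}^n2^{j-i}\xi_i\in[-1,1]^m$ and $|e|\le\rho$.

The vector $\Pi_VA(T_*)z$ lies in a fixed hyperplane of $V$. Hence $\Pi_V(A(T_*)z+e)$ lies in a fixed box with one side $2\rho$ and $m-1$ sides $2\sqrt m\|A(T_*)\|+2\rho$. The support of $\Pi_VX$ is covered by $2^{jm}$ copies of this box, each scaled by $2^{-j}$. Apply Equation (5). □

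**Lemma 11.** *Given a Lipschitz path, let $X_n$ be the blind with slopes $T_j=T(j/n)$. There are constants $c_k^{(n)}$ such that*
$$g_n(V):=\frac{h_{X_n}(V)-c^{(n)}_{\dim V}}{\log n}\to\mathbb 1_B(V)\quad\text{in }L^1(\sigma_k)\text{ for every }k .$$

*Proof.* Write $h_n=h_{X_n}$, and let $f$ be the density of $X_n$. Constants $C$ may depend on $D$, $W$ and the path. Constants $C_V$ may also depend on $V$. Put $c_m^{(n)}=-\log n$, and $c_k^{(n)}=-(k-m)_+\,n\log2$ for $k\ne m$.

*Upper bounds.* The support of $X_n$ lies in a fixed ball, and also in a union of $2^{nm}$ balls of radius $2^{-n}$. By Equation (5),
$$h_n\le C\ \text{ on }G_m,\qquad h_n\le c_k^{(n)}+C\ \text{ on }G_k\text{ for }k\ne m.\tag{11}$$

*Lower bounds on average.* We have $f\le C2^{n(D-m)}$. A ball of radius $r\ge2^{-n}$ meets at most $C(2^nr)^m$ components, because their centres project to distinct grid points. Such a ball thus has mass at most $Cr^m$. Splitting the integral into the region $|x-y|\le2^{-n}$, dyadic annuli, and the region $|x-y|>1$,
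$$\int\frac{f(y)}{|x-y|^k}\,dy\le C\sum_{j=0}^n2^{j(k-m)}\le Ce^{-c_k^{(n)}} .$$
By Equations (5) and (6), for every $k$,
$$\int(c_k^{(n)}-h_n)_+\,d\sigma_k\le\int e^{c_k^{(n)}-h_n}\,d\sigma_k\le C .$$
Together with Equation (11), this proves the lemma for $k\ne m$.

On $G_m$, it shows that the negative part of $g_n$ tends to zero in $L^1$. The positive part is uniformly bounded by Equation (11). It remains to prove that $(g_n)_+\to\mathbb 1_B$ pointwise on $G_m$.

*The case $V\notin B$.* Choose $s_*$ with $\Pi_VA(T(s_*))$ singular. Apply Lemma 10 with $T_*=T(s_*)$ and
$$j=\min\{\lfloor ns_*\rfloor,\ n-\lceil\log_2n\rceil\}.$$
Then $2^{j-n}\le1/n$, and $\|T_i-T_*\|\le C(i-j+\log n)/n$ for $i>j$. Hence $\rho\le C(\log n)/n$, and
$$h_n(V)\le-\log n+\log\log n+C .$$
So $(g_n(V))_+\to0$.

*The case $V\in B$.* The maps $M_j=\Pi_VA(T_j)$ satisfy $\|M_j^{-1}\|\le C_V$, by compactness of $[0,1]$. Define $Y_{n+1}=\Pi_VW$ and $Y_j=\frac12(M_j\xi_j+Y_{j+1})$, so that $Y_1=\Pi_VX_n$. Since $h(Y_j\mid\xi_j)=h(Y_{j+1})-m\log2$ and $H(\xi_j)=m\log2$,
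$$h(Y_j)=h(Y_j\mid\xi_j)+I(\xi_j;Y_j)=h(Y_{j+1})-H(\xi_j\mid Y_j).\tag{12}$$

The vector $U_j=\sum_{i=j+1}^\infty2^{j-i}\xi_i$ is uniform on $[-1,1]^m$ and independent of $\xi_j$. Moreover,
$$2M_j^{-1}Y_j-(\xi_j+U_j)=\sum_{i=j+1}^n2^{j-i}M_j^{-1}(M_i-M_j)\xi_i+2^{j-n}M_j^{-1}\Pi_VW-\sum_{i>n}2^{j-i}\xi_i .$$
As $\|M_i-M_j\|\le C(i-j)/n$, the right-hand side has norm at most
$$\delta_j:=C_V(n^{-1}+2^{j-n}).$$

Each coordinate of $\xi_j+U_j$ is uniform on $[-2,2]$, and almost surely has the sign of the same coordinate of $\xi_j$. Consider the event that all coordinates of $2M_j^{-1}Y_j$ exceed $\delta_j$ in absolute value. It is determined by $Y_j$, and on it the signs of these coordinates reveal $\xi_j$. Its complement has probability at most $m\delta_j$. Therefore
$$H(\xi_j\mid Y_j)\le m^2\delta_j\log2 .$$
Since $\sum_{j\le n}\delta_j\le3C_V$, summing Equation (12) bounds $h_n(V)$ from below independently of $n$. With Equation (11), this gives $g_n(V)\to1$. □

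**Lemma 12.** *For every smooth noise $X$ and $\varepsilon>0$, there is a bounded lattice tile such that a uniform point $U$ of the tile satisfies $\sup_G|h_U-h_X|\le\varepsilon$.*

*Proof.* We use the following observation twice. Suppose that densities are uniformly bounded and supported in a fixed ball, and that their marginals converge uniformly in both the subspace and the argument. Then their profiles converge uniformly, because $t\log t$ is uniformly continuous on bounded intervals.

First, replace the density of $X$ by its averages over the cubes of a fine grid. These converge uniformly as the mesh shrinks. After rescaling, it thus suffices to approximate the profile of a density
$$g=\sum_{a\in\mathbb Z^D}w_a\mathbb 1_{a+[0,1)^D},$$
where finitely many $w_a$ are non-zero and $\sum_aw_a=1$. Partition $[0,1)$ into intervals $I_a$ of lengths $w_a$, and set
$$\Omega_\lambda=\bigcup_a\{a+u:\ u\in[0,1)^D,\ \lambda|u|^2\bmod1\in I_a\}.$$
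Every $u\in[0,1)^D$ has exactly one integer translate in $\Omega_\lambda$. So $\Omega_\lambda$ is a tile for $\mathbb Z^D$, of volume one.

At the point $a+u$, the difference $\mathbb 1_{\Omega_\lambda}-g$ equals $\chi_a(\lambda|u|^2)$, where $\chi_a(s)=\mathbb 1_{I_a}(s\bmod1)-w_a$. The integral of $\chi_a$ over any interval is at most $1$ in absolute value.

Along any line, $|u|^2=c+t^2$ for a suitable arclength parameter $t$. For every interval $[t_0,t_1]$, we claim
$$\Big|\int_{t_0}^{t_1}\chi_a(\lambda c+\lambda t^2)\,dt\Big|\le3\lambda^{-1/2}.$$
The part with $|t|\le\lambda^{-1/2}$ contributes at most $2\lambda^{-1/2}$. On each of the other two parts, substitute $s=\lambda t^2\ge1$. The weight $(2\sqrt{\lambda s})^{-1}$ is decreasing, so the second mean value theorem bounds each contribution by $\frac12\lambda^{-1/2}$.

Every fibre $y+V^\perp$ is a union of parallel lines. By Fubini's theorem, the marginals of $\mathbb 1_{\Omega_\lambda}$ and $g$ differ by $O(\lambda^{-1/2})$, uniformly in $V$ and $y$. Let $\lambda\to\infty$. □

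## C. Proofs for Section 5

In this section, constants depend only on $D$.

*Proof of Theorem 6.* We begin with Equation (1). Both sides are invariant under translation and scaling, so assume $\mathbb EX=0$ and $v=1$. Let $f$ be the density of $X$, and let $\gamma$ be the standard Gaussian density. We have $\mathbb E\log f(X)\le J(X)$. Also $\log_+(1/f)\le\gamma/f+\log(1/\gamma)$, which gives $\mathbb E\log_+(1/f(X))\le C$. Consequently
$$\Xi:=1+\log_+f(X)+|X|\quad\text{has mean}\quad a\le J(X)+C .$$

Put $L=\lceil\Xi/a\rceil$ and $w_l=\mathbb P(L=l)$. Then $\mathbb EL\le2$, and comparison with the weights $2^{-l}$ gives $H(L)\le\log4$. Given $L=l$, the vector $X$ has density at most $e^{la}/w_l$ and norm at most $la$. Let $h_l$ be its conditional profile.

Let $V_*$ maximise $h_X$ on $G_m$. Equation (4) and convexity of the exponential give
$$e^{\Gamma_X(V)}\le4\sum_lw_l\,e^{h_l(V_*)-h_l(V)} .$$
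Integrating and applying Lemma 13,
$$\int e^{\Gamma_X}d\sigma_m\le C\sum_lw_l\Big(la+\log\frac1{w_l}\Big)\le C(1+J(X)).$$

For Equation (2), let $E\in\mathbb R^{(D-m)\times m}$ have a one in position $(1,1)$ and zeros elsewhere. Let $X$ be the blind with slopes
$$T_i=\cot(\pi s_i)E,\qquad s_i=\frac i{n+1},\qquad i=1,\dots,n .$$
Disjointness of the components gives $h_X(V_0)=h_W(V_0)$ and $h(X)=h(W)-(D-m)n\log2$. Since $|X|\le Cn$,
$$J(X)=\tfrac D2\log(2\pi ev)-h(X)\le C_1n .$$

The columns of $A(tE)$ are $e_1+te_{m+1},e_2,\dots,e_m$. For $V\sim\sigma_m$, consider the linear functional
$$x\mapsto\det(\Pi_Vx,\Pi_Ve_2,\dots,\Pi_Ve_m)$$
on the plane spanned by $e_1$ and $e_{m+1}$. It is almost surely non-zero. Rotations of this plane preserve $\sigma_m$ and fix $e_2,\dots,e_m$, so its kernel is a uniformly distributed line. Thus $\Pi_VA(T_*)$ is singular for $T_*=\cot(\pi s_*)E$, where $s_*=s_*(V)$ is uniform on $(0,1)$.

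Put $\omega=\sin(\pi s_*)$ and $j=\lfloor(n+1)s_*\rfloor$. For $j<i\le n$, we have $0<s_i-s_*\le(i-j)/(n+1)$ and $\sin(\pi s_i)\ge2/(n+1)$. Hence
$$\omega\le\sin(\pi s_i)+\frac{\pi(i-j)}{n+1}\le3(i-j)\sin(\pi s_i),$$
and so
$$\|T_i-T_*\|=\frac{\sin\pi(s_i-s_*)}{\omega\sin(\pi s_i)}\le\frac{3\pi(i-j)^2}{(n+1)\,\omega^2}.$$
Furthermore,
$$2^{j-n}\le\frac2{n+1-j}\le\frac2{(n+1)(1-s_*)}\le\frac{2\pi}{(n+1)\,\omega}.$$
Lemma 10 now applies with $\rho\le C/(n\omega^2)$ and $\|A(T_*)\|=1/\omega$. It gives
$$h_X(V)\le-\log n+2m\log(1/\omega)+C .$$
The function $\log\sin(\pi s)$ is integrable on $(0,1)$. Therefore
$$\int\Gamma_X\,d\sigma_m\ge h_X(V_0)-\int h_X\,d\sigma_m\ge\log n-C .$$
If $J\ge C_1$, take $n=\lfloor J/C_1\rfloor$. Otherwise, standard Gaussian noise satisfies Equation (2) once $C$ is large enough. □

*Proof of Proposition 7.* Constancy of $h_X$ over the coordinate subspaces in $G_m$ forces all coordinates $X_i$ to have the same entropy. For $i\ne j$, let $V$ be spanned by $e_i+e_j$ and $m-1$ of the other coordinate vectors. This gives
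$$h\big((X_i+X_j)/\sqrt2\big)=h(X_i)=h(X_j),$$
which is equality in the entropy power inequality $e^{2h(X_i+X_j)}\ge e^{2h(X_i)}+e^{2h(X_j)}$. For independent variables with finite variance and entropy, equality holds only if both are Gaussian (Stam, 1959; Carlen & Soffer, 1991). Equal entropies then imply equal variances. □

### Auxiliary lemma

**Lemma 13.** *If $X$ has density $f\le b$ and $|X|\le r$, then for every $V_*\in G_m$,*
$$\int e^{h_X(V_*)-h_X(V)}\,\sigma_m(dV)\le C\log(2+br^D).$$

*Proof.* The statement is scale invariant, so take $r=1/2$. This forces $b\ge1$. Let
$$\Phi(x)=\int f(y)\,|x-y|^{-m}\,dy ,$$
which lies between $1$ and $Cb$ on the support of $X$. By Jensen's inequality,
$$e^{-h_X(V)}\le e^{\mathbb E\log\Phi(X)}\;\mathbb E\frac{f_V(\Pi_VX)}{\Phi(X)} .$$
Integrating and using Equation (6),
$$\int e^{-h_X}\,d\sigma_m\le c_{D,m}\,e^{\mathbb E\log\Phi(X)}.\tag{13}$$

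Put $\delta=1/b$, and define $\kappa(z)=\max(\delta,|z|)^{-m}\,\mathbb 1_{|z|\le1}$ on $V_*$. Let $x$ and $y$ lie in the support of $X$. Then $\kappa(\Pi_{V_*}(x-y))\ge1$, and it is at least $|x-y|^{-m}$ whenever $|x-y|\ge\delta$. The region $|x-y|<\delta$ contributes at most $Cb\delta^{D-m}\le C$ to $\Phi(x)$. It follows that
$$\Phi(x)\le C\,(\kappa\star f_{V_*})(\Pi_{V_*}x).$$
With $Y=\Pi_{V_*}X$, another application of Jensen's inequality gives
$$\mathbb E\log\Phi(X)+h_X(V_*)\le\log C+\mathbb E\log\frac{(\kappa\star f_{V_*})(Y)}{f_{V_*}(Y)}\le\log\Big(C\int_{V_*}\kappa\Big).$$
Finally, $\int_{V_*}\kappa\le C(1+\log b)$. Combining this with Equation (13) proves the lemma. □
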